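\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Lip}{Lip}

\title{A short proof of the graphop approximation theorem,\\
with the optimal exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far is an operator on $L^2([0,1])$ from the $n$-vertex operator obtained
by averaging it over $n$ intervals? The approximation theorem of \citet{LJ}
bounds this distance by $O(n^{-1/2})$ in an action metric, and is the basis of
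their study of size transferability on sparse graphs. We prove the theorem
from one identity for a projection and one application of Chebyshev's
inequality. The hypotheses are unchanged, the stated constants are attained,
and the rate improves to $O(n^{-2/3})$, which is optimal. The same two steps
give a bound for graphop neural networks, where we show that the original
statement needs a correction.
\end{abstract}

\section{Introduction}

A graph neural network (GNN) uses the same parameters on every graph, so it
can be trained at one size and run at another. One explains when this works by
comparing both graphs with a common limit. For dense graphs the limit is a
graphon \citep{RCR}. \citet{LJ} reached sparse graphs by taking the limit to
be an operator, following the theory of \emph{graphops} of \citet{BS}.

Their main result is the approximation theorem
\citep[Theorem~2]{LJ}.\footnote{All statements and numbers quoted from that
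paper refer to its arXiv version of June 2023.} It concerns a
$C_A$-Lipschitz operator $A$, possibly nonlinear, that preserves either step
functions or Lipschitz functions. When tested on $C_v$-Lipschitz signals, $A$
and its discretization $A_n$ satisfy
\begin{equation}\label{eq:LJ}
 d_M(A,A_n)\le 2\sqrt{\frac{C_AC_v}{n}}+\frac{C_v+1}{n}.
\end{equation}
The original proof treats the two halves of a Hausdorff distance with two
different couplings. It introduces bad events for each coordinate and
estimates them separately under each regularity assumption, and it ends with
the leading constant $8$. We show that one coupling and one bad event suffice.

\paragraph{Contributions.}
\begin{enumerate}
\item We give a short proof of a bound stronger than \eqref{eq:LJ}, under the
same hypotheses (Theorem~\ref{thm:main}). The whole proof is in
Appendix~\ref{app:main}, and it quotes only the inequalities of Chebyshev and
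Jensen.
\item We show that the resulting exponent $2/3$ is optimal
(Proposition~\ref{prop:sharp}).
\item We deduce a bound for neural networks (Theorem~\ref{thm:net}). The
network theorem of \citet{LJ} and two variants in their appendix are false as
printed. We give counterexamples and prove corrected statements
(Section~\ref{sec:dev}). The approximation theorem itself needs no correction.
\end{enumerate}

\subsection{Related work}

The closest work is \citet{LJ}, and we know of no other proof of
\eqref{eq:LJ}. We keep three of their ideas: comparing finite and continuous
signals on $[0,1]$, interpolating finite signals linearly, and choosing the
intermediate term of a triangle inequality according to the regularity
assumption. The changes are to use a single surjective sampling map, to argue
with a projection in place of integral estimates, and to estimate all
coordinates together while keeping uniform and mean-square errors apart.

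Bounding the L\'evy--Prokhorov distance through a coupling is classical: it is
the comparison with the Ky Fan metric \citep[Section~11.3]{Dudley}.
\citet[Lemmas~2.18 and~2.19]{BS} use a coupling to bound their action metric
by $3\|A-B\|_{\infty\to1}^{1/2}$ for linear operators on one space.
Lemma~\ref{lem:compare} below is a second-moment relative of that estimate for
operators on two spaces.

Propagating an error from layer to layer is standard in transferability theory
\citep{RCR,Levie,MLK}. \citet{Levin} derive transferability from Lipschitz
continuity and compatibility across sizes; our $L^2$ estimate for operators
that preserve step functions follows the same principle. More recently,
\citet{AGL} proved that message passing networks are Lipschitz in a
Wasserstein version of the action metric, and \citet{ST} studied action
convergence of nonlinear operators. We use no result from these papers.

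\section{Background}

\paragraph{Notation}
Let $\lambda$ be Lebesgue measure, $\cF=L^2([0,1])$ and $\cF_n=L^2([n]/n)$,
where $[n]/n=\{1/n,\dots,1\}$ carries the uniform probability measure. The
intervals $((i-1)/n,i/n]$ are called \emph{cells}. We identify $g\in\cF_n$
with the \emph{step function} equal to $g(i/n)$ on the $i$-th cell. This
preserves norms and joint distributions, and makes $\cF_n$ a subspace of
$\cF$. Fix $C_v\ge0$. The test signals are
\[
 \cR=\{f:[0,1]\to[-1,1] : \Lip(f)\le C_v\},\qquad
 \cR_n=\{g:[n]/n\to[-1,1] : \Lip(g)\le C_v\}.
\]
A function that is Lipschitz off a null set is replaced by its Lipschitz
representative. The Euclidean norm is written $|\cdot|$.

\paragraph{Operators and profiles}
In \citet{LJ}, a $P$-operator is a possibly nonlinear operator with
$\sup_f\|Af\|_2/\|f\|_2<\infty$, and a graphop is a self-adjoint,
positivity-preserving one. Theorems~\ref{thm:main} and~\ref{thm:net} need none
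of these properties. The \emph{$(k,C_v)$-profile} of $B:\cF\to\cF$ is the set
of probability measures on $\R^{2k}$
\[
 \cS_k(B)=\{\operatorname{law}(f_1,\dots,f_k,Bf_1,\dots,Bf_k):
 f_1,\dots,f_k\in\cR\}.
\]
For an operator on $\cF_n$, replace $\cR$ by $\cR_n$.

\paragraph{The action metric}
Let $T^\eps$ denote the open $\eps$-neighborhood of $T\subset\R^{2k}$. The
L\'evy--Prokhorov distance $d_{LP}(\mu,\nu)$ is the infimum of the $\eps>0$
such that $\mu(T)\le\nu(T^\eps)+\eps$ and $\nu(T)\le\mu(T^\eps)+\eps$ for all
Borel $T$. With $d_H$ the associated Hausdorff distance, put
\[
 d_M(B,B')=\sum_{k\ge1}2^{-k}\,d_H\bigl(\cS_k(B),\cS_k(B')\bigr).
\]
This is a pseudometric, and $d_M\le1$ because $d_{LP}\le1$.

\section{Graphop neural networks}

\subsection{Convolutions and networks}

Fix an order $K$, a depth $L$, widths $n_0,\dots,n_L$ with $n_0=n_L=1$ and
maximum $n_{\max}$, an activation $\rho$, and weights $h$. On input
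$X_{0,1}=f$, the network built on $A$ computes the features
\[
 X_{l,p}=\rho\Bigl(\sum_{q=1}^{n_{l-1}}\sum_{i=0}^{K-1}
 h^l_{p,q,i}\,A^iX_{l-1,q}\Bigr),\qquad 1\le l\le L,\quad 1\le p\le n_l,
\]
where $A^i$ is the $i$-fold composition. Its output is $\Phi f=X_{L,1}$.

\subsection{From operators to finite networks}

Let $P$ replace a function by its mean on each cell. It is the orthogonal
projection of $\cF$ onto $\cF_n$, so $\|Pw\|_2\le\|w\|_2$. In this notation
the discretization of \citet{LJ} is
\[
 A_ng=PAg,\qquad g\in\cF_n.
\]
We write $\Phi_n:\cF_n\to\cF_n$ for the network with the same weights built on
$A_n$.

\section{Main result: Approximation and transferability}

\subsection{Results for $P$-operators}

The assumptions are collected in Section~\ref{sec:assumptions}.

\begin{theorem}[Approximation theorem]\label{thm:main}
Suppose that $A:\cF\to\cF$ satisfies Assumption~\ref{as:lip}, and
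Assumption~\ref{as:reg}(A) or~\ref{as:reg}(B) at resolution $n$. Then
\begin{equation}\label{eq:main}
 d_M(A,A_n)\le\Bigl(\frac{C_AC_v}{n}\Bigr)^{2/3}+\frac{C_v}{n}.
\end{equation}
Under Assumption~\ref{as:reg}(C), the same holds with last term
$\max(C_v,C_c)/n$.
\end{theorem}

This implies \eqref{eq:LJ} for all values of the parameters. Indeed, let
$t=C_AC_v/n$. If $t\le1$ then $t^{2/3}\le\sqrt t$, and if $t>1$ then
\eqref{eq:LJ} follows from $d_M\le1$. In the same way, case (C) implies the
first bound of \citet[Theorem~5]{LJ}. The triangle inequality through $A$ now
compares two sizes.

\begin{corollary}[Transferability]\label{cor:transfer}
If the hypotheses of \eqref{eq:main} hold at resolutions $m$ and $n$, then
\[
 d_M(A_m,A_n)\le(C_AC_v)^{2/3}\bigl(m^{-2/3}+n^{-2/3}\bigr)
 +C_v\bigl(m^{-1}+n^{-1}\bigr).
\]
\end{corollary}

\paragraph{Proof sketch}
Sampling at cell midpoints maps $\cR$ \emph{onto} $\cR_n$, so one coupling
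handles both halves of $d_H$. Since $P$ is a linear contraction, the output
error under this coupling is the sum of a uniformly small term and a term that
is small in $L^2$. Chebyshev's inequality, applied to all $k$ of the latter
terms as one vector, bounds $d_{LP}$. Appendix~\ref{app:main} gives every
step.

\begin{proposition}[Optimal exponent]\label{prop:sharp}
Let $C_v=1$. For every $n$ there is a linear operator $A$ that satisfies
Assumption~\ref{as:lip} with $C_A=1$ and Assumption~\ref{as:reg}(A) at
resolution $n$, and has $d_M(A,A_n)\ge(4n)^{-2/3}$.
\end{proposition}

The example has rank one; see Appendix~\ref{app:lower}.

\subsection{Results for graphop neural networks}

\begin{theorem}[Network discretization]\label{thm:net}
Suppose that $\rho$ is $1$-Lipschitz, that all weights lie in $[-1,1]$, and
that Assumptions~\ref{as:lip} and~\ref{as:hidden} hold, the latter with
constant $C\ge C_v$. Put $\Gamma=n_{\max}\sum_{i=0}^{K-1}C_A^i$. Then
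\[
 d_M(\Phi,\Phi_n)\le\Bigl(\frac{KL\,\Gamma^LC}{n}\Bigr)^{2/3}+\frac{C_v}{n}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:net}. As in Corollary~\ref{cor:transfer},
adding the bounds at two resolutions bounds $d_M(\Phi_m,\Phi_n)$. For
comparison, \citet[Theorem~3]{LJ} state
\begin{equation}\label{eq:LJnet}
 d_M(\Phi,\Phi_n)\le P_1\sqrt{\frac{\overline C_AC_v}{n}}+\frac{C_v+1}{n},
 \qquad \overline C_A=\Bigl(n_{\max}\sum_{i=1}^{K}C_A^i\Bigr)^L,
\end{equation}
with $P_1$ depending only on $K$ and $L$; their appendix takes $P_1=3^{KL}$.
If $C_A\ge1$ then $\Gamma^L\le\overline C_A$, so Theorem~\ref{thm:net} with
$C=C_v$ gives \eqref{eq:LJnet} with $P_1=\sqrt{KL}$.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Lipschitz operator]\label{as:lip}
For all $f,g\in\cF$, $\|Af-Ag\|_2\le C_A\|f-g\|_2$.
\end{assumption}

\begin{assumption}[Regularity at resolution $n$]\label{as:reg}
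One of the following holds.
\begin{itemize}
\item[(A)] $Ag\in\cF_n$ for all $g\in\cF_n$ with $|g|\le1$.
\item[(B)] $Af$ is $C_v$-Lipschitz for all $f\in\cR$.
\item[(C)] $Ag$ is $C_c$-Lipschitz on each cell for all $g\in\cF_n$ with
$|g|\le1$.
\end{itemize}
\end{assumption}

These are Assumptions 2, 3.A, 3.B and 5.A of \citet{LJ}. A network also
applies $A$ to hidden signals, which need not take values in $[-1,1]$. For
networks we therefore require regularity at those signals.

\begin{assumption}[Regularity at hidden signals]\label{as:hidden}
One of the following holds.
\begin{itemize}
\item[(A)] Whenever the computation of $\Phi_ng$, $g\in\cR_n$, applies $A_n$
to a signal $y$, the function $Ay$ is $C$-Lipschitz on each cell.
\item[(B)] Whenever the computation of $\Phi f$, $f\in\cR$, applies $A$ to a
signal $x$, the function $Ax$ is $C$-Lipschitz on each cell.
\end{itemize}
\end{assumption}

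If the conclusion of Assumption~\ref{as:reg}(A) or~(B) is read as covering
hidden signals too, then Assumption~\ref{as:hidden} holds with $C=C_v$. For
linear operators it is automatic, up to the value of $C$.

\begin{lemma}[Linear operators]\label{lem:linear}
Let $A$ be linear and satisfy Assumption~\ref{as:lip}, and let $\rho,h$ be as
in Theorem~\ref{thm:net}. Then Assumption~\ref{as:reg}(A) implies
Assumption~\ref{as:hidden} with $C=C_v$. For $C_v>0$,
Assumption~\ref{as:reg}(B) implies it with $C$ depending only on
$K,L,n_{\max},C_A,C_v$ and $|\rho(0)|$.
\end{lemma}

\subsection{Deviations and justifications}\label{sec:dev}

Theorem~\ref{thm:main} uses the metric, discretization and hypotheses of
\citet{LJ}. We depart from two of their further statements, in each case
because of a counterexample.

First, \eqref{eq:LJnet} is stated under Assumptions~\ref{as:lip}
and~\ref{as:reg}(A) or~(B) alone. In that generality it fails, both because
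hidden signals are uncontrolled and because $\overline C_A$ omits the term
$i=0$ of the convolution (Appendix~\ref{app:lower}).
Assumption~\ref{as:hidden} and the constant $\Gamma$ repair these two points.

Second, the last two bounds of their Theorem~5 let regularity fail on a set of
measure less than $1/n$. Appendix~\ref{app:exc} extends our proof to this
setting. The variant of (B) holds as stated when $C_v\ge1$, and can fail for
small $C_v$. For the variant of (C) the optimal exponent is $2/5$, so the
stated exponent $1/2$ cannot be attained.

\section{Discussion and future directions}

The proof needs only that continuous test signals map onto finite ones with a
small uniform error, and that the relevant outputs are close to their cell
means. The exponent $2/3$ is the cost of passing from $L^2$ to $d_{LP}$.

The operator in Proposition~\ref{prop:sharp} depends on $n$, so the
proposition concerns bounds that are uniform in $A$. We have not determined
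the best rate for one fixed graphop, nor treated networks with exceptional
sets.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $f\in\cR$, let $Sf$ be the step function that agrees with $f$ at the
midpoint of each cell. The midpoints are a translate of $[n]/n$, so
$Sf\in\cR_n$. The map $S:\cR\to\cR_n$ is onto: given $g\in\cR_n$, place its
values at the midpoints, interpolate linearly, and extend by constants to the
two outer half-cells.

A point of a cell is within $1/(2n)$ of the midpoint, and its mean distance to
the points of the cell is also at most $1/(2n)$. Hence, for $f\in\cR$ and for
any $w$ that is $C$-Lipschitz on each cell,
\begin{equation}\label{eq:cell}
 \|f-Sf\|_\infty\le\frac{C_v}{2n},\qquad \|w-Pw\|_\infty\le\frac{C}{2n}.
\end{equation}

\begin{lemma}[Comparison]\label{lem:compare}
Let $B:\cF\to\cF$, $B':\cF_n\to\cF_n$ and $a\ge C_v/(2n)$. Suppose that for
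each $f\in\cR$ we can write $Bf-B'Sf=u+v$ with $\|u\|_\infty\le a$ and
$\|v\|_2\le b$. Then $d_M(B,B')\le2a+(2b)^{2/3}$.
\end{lemma}

\begin{proof}
For $f_1,\dots,f_k\in\cR$, define random vectors on $([0,1],\lambda)$ by
\[
 X=(f_1,\dots,f_k,Bf_1,\dots,Bf_k),\qquad
 Y=(Sf_1,\dots,Sf_k,B'Sf_1,\dots,B'Sf_k).
\]
By \eqref{eq:cell} and the hypothesis, $X-Y=U+V$ with $|U|\le a\sqrt{2k}$
almost everywhere and $\int|V|^2\le kb^2$. For $t>(kb^2)^{1/3}$, Chebyshev's
inequality gives $\lambda\{|V|\ge t\}\le kb^2/t^2<t$. So
$|X-Y|<\eps:=a\sqrt{2k}+t$ outside a set of measure at most $\eps$. Thus
$\lambda\{X\in T\}\le\lambda\{Y\in T^\eps\}+\eps$ for every Borel $T$, and
likewise with $X$ and $Y$ exchanged. Letting $t$ decrease, we get
\[
 d_{LP}(\operatorname{law}X,\operatorname{law}Y)
 \le\varphi(k):=a\sqrt{2k}+(kb^2)^{1/3}.
\]
As the $f_j$ vary, the law of $X$ runs through all of $\cS_k(B)$. Since $S$ is
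onto, the law of $Y$ runs through all of $\cS_k(B')$. Therefore
$d_H(\cS_k(B),\cS_k(B'))\le\varphi(k)$. Finally, $\varphi$ is concave and the
weights $2^{-k}$ form a probability distribution with mean $2$. By Jensen's
inequality, $d_M(B,B')\le\varphi(2)\le2a+(2b)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $x\in\cF$ and $y\in\cF_n$, linearity of $P$ gives
\begin{equation}\label{eq:split}
 Ax-A_ny\;=\;(I-P)Ay+(Ax-Ay)\;=\;(I-P)Ax+P(Ax-Ay).
\end{equation}
Take $x=f\in\cR$ and $y=Sf$. In both decompositions the second term has $L^2$
norm at most $C_A\|f-Sf\|_2\le C_AC_v/(2n)$. Let $C=C_v$ in cases (A) and (B)
of Assumption~\ref{as:reg}, and $C=\max(C_v,C_c)$ in case (C). Then $Ay$ (in
cases (A) and (C)) or $Ax$ (in case (B)) is $C$-Lipschitz on each cell. By
\eqref{eq:cell}, one of the two decompositions has first term at most $C/(2n)$
in absolute value. Apply Lemma~\ref{lem:compare} with $a=C/(2n)$ and
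$b=C_AC_v/(2n)$.
\end{proof}

\section{Proofs for graphop neural networks}\label{app:net}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Fix $f\in\cR$, and run $\Phi$ on $f$ and $\Phi_n$ on $Sf$. Put $\delta=C/(2n)$
and $\sigma=\sum_{i=0}^{K-1}C_A^i$. Whenever the two computations apply $A$
and $A_n$ to corresponding signals $x$ and $y$, Assumption~\ref{as:hidden},
\eqref{eq:cell} and \eqref{eq:split} give
\[
 \|Ax-A_ny\|_2\le\delta+C_A\|x-y\|_2.
\]
Let $e_l$ be the largest $L^2$ distance between corresponding features in
layer $l$, so $e_0\le\delta$. For corresponding features $x,y$ in layer $l-1$,
iteration gives
\[
 \|A^ix-A_n^iy\|_2\le C_A^ie_{l-1}+\sigma\delta,\qquad 1\le i\le K-1.
\]
Add the term $i=0$ and sum over $i$ and the incoming features. Since $|h|\le1$
and $\rho$ is $1$-Lipschitz, $e_l\le\Gamma(e_{l-1}+(K-1)\delta)$. As
$\Gamma\ge1$, it follows that
\[
 e_L\le\Gamma^L\bigl(1+L(K-1)\bigr)\delta\le KL\,\Gamma^L\delta.
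\]
Apply Lemma~\ref{lem:compare} with $u=0$, $a=C_v/(2n)$ and
$b=KL\,\Gamma^L\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
In case (A), scaling shows that $A\cF_n\subset\cF_n$. In case (B), consider
the norm $N(w)=\max(\|w\|_\infty,\Lip(w)/C_v)$, whose unit ball is $\cR$.
Scaling gives $\Lip(Aw)\le C_vN(w)$, and hence
$\|Aw\|_\infty\le\|Aw\|_2+\Lip(Aw)\le(C_A+C_v)N(w)$. Thus
\[
 N(Aw)\le\max(1,C_A+C_v)\,N(w),\qquad N(\rho\circ w)\le N(w)+|\rho(0)|.
\]
Induction over the operations of the network bounds $N$ on all signals
computed from $f\in\cR$, in terms of the listed parameters only.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{lemma}[Two tests]\label{lem:tests}
Let $B:\cF\to\cF$, $B':\cF_n\to\cF_n$ and $f\in\cR$.
\begin{itemize}
\item[(i)] If $|B'g|\le s$ for all $g\in\cR_n$ and
$\lambda\{|Bf|\ge s+\eps\}\ge\eps$, then $d_M(B,B')\ge\eps$.
\item[(ii)] If $Bf$ is uniformly distributed on an interval of length
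$\ell>0$, then $d_M(B,B')\ge\ell/(2n+\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu\in\cS_k(B)$ come from $(f,\dots,f)$, let $\nu\in\cS_k(B')$ be
arbitrary, and let $r>d_{LP}(\mu,\nu)$. For (i), take
$T=\{z:|z_{k+1}|\ge s+\eps\}$. If $r<\eps$ then $\nu(T^r)=0$, which gives the
contradiction $\eps\le\mu(T)\le r$. For (ii), the coordinate $z_{k+1}$ takes
at most $n$ values under $\nu$. Let $T$ be the set where it takes one of them.
Then $1=\nu(T)\le\mu(T^r)+r\le2nr/\ell+r$. Both lower bounds on $r$ hold for
all $k$ and $\nu$, so they pass to $d_M$.
\end{proof}

Let $\psi$ equal $-1$ on the left half of each cell and $1$ on the right half.
Then $\|\psi\|_2=1$, and $P(\psi g)=0$ for every step function $g$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $\eps=(4n)^{-2/3}$ and
$Af=\eps^{-1/2}\langle f,\psi\rangle\one_{[0,\eps]}$. This operator has norm
$1$ and vanishes on $\cF_n$. So Assumption~\ref{as:reg}(A) holds and $A_n=0$.
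For $f(x)=x$ we have $\langle f,\psi\rangle=1/(4n)=\eps^{3/2}$, and hence
$Af=\eps\one_{[0,\eps]}$. Apply test (i) with $s=0$.
\end{proof}

\paragraph{Counterexamples to \eqref{eq:LJnet} as printed.}
Take $C_v=1$ and $K=2$. In the first two examples $C_A=1$ and the architecture
is fixed, so the right side of \eqref{eq:LJnet} tends to $0$ as $n\to\infty$.
\begin{enumerate}
\item Let $Af=\psi\cdot\max(|f|-1,0)$. This operator is $1$-Lipschitz and
vanishes when $|f|\le1$, so it satisfies Assumptions~\ref{as:reg}(A) and~(B).
Also $A_n=0$. With $\rho$ the identity, three layers can copy the input twice,
add the copies, and apply $A$. Then $\Phi\one=A(2\cdot\one)=\psi$ and
$\Phi_n=0$. Test (i) gives $d_M(\Phi,\Phi_n)=1$.
\item Let $Af(x)=\int_0^1xy\,f(y)\,dy$, which is linear and satisfies
Assumption~\ref{as:reg}(B). Let $\rho(t)=t+4n$. Give the first layer zero
weights and let the second apply $A$. Then $\Phi f(x)=4n+2nx$, and test (ii)
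gives $d_M(\Phi,\Phi_n)\ge1/2$.
\item Let $A=0$ and $C_A=0$, so that \eqref{eq:LJnet} reads $d_M\le2/n$. With
$\rho$ the identity, two layers with $n_1=5$ compute $\Phi f=5f$. Test (ii)
with $f(x)=x$ gives $d_M(\Phi,\Phi_n)\ge5/(2n+5)$, which exceeds $2/n$ for
$n>10$.
\end{enumerate}

\section{Additional results: exceptional sets}\label{app:exc}

Let $A$ be a $P$-operator satisfying Assumption~\ref{as:lip}; in particular
$A0=0$. Let $E\subset[0,1]$ have $\lambda(E)<1/n$. Assumptions 4.B and 5.B of
\citet{LJ} imply, respectively, the following for all $f\in\cR$.
\begin{itemize}
\item[(B$'$)] $w=Af$ is $C_v$-Lipschitz on $[0,1]\setminus E$, and
$\|w\one_E\|_1<1/n$. In this case set $C_c=0$.
\item[(C$'$)] $w=ASf$ is $C_c$-Lipschitz on each cell with $E$ removed, and
$\|w\one_E\|_1<1/n$.
\end{itemize}
With $q=\sqrt{(C_AC_v+1)/n}$, the bound stated in their Theorem~5 is
\begin{equation}\label{eq:LJexc}
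 d_M(A,A_n)\le8q+8(C_v+C_c+1)/n.
\end{equation}

\begin{proposition}\label{prop:exc}
Under (B$'$) or (C$'$), with $C=\max(C_v,C_c)$ and $s=(C_A/n)^{2/5}$,
\[
 d_M(A,A_n)\le\Bigl(\frac{C_AC_v}{n}\Bigr)^{2/3}+\frac{C+2}{n}
 +\frac{2}{\sqrt n}+2s.
\]
Under (B$'$) with $C_v\ge1$ one may take $s=2q$ instead, and
\eqref{eq:LJexc} holds.
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, only the estimate of $u=w-Pw$ changes.
Put $p=P\one_E$. Splitting each cell mean into its parts outside and inside
$E$ gives
\[
 |u|\le\frac{C}{2n}+P(|w|\one_E)+|w|\,p\qquad\text{outside }E.
\]
By Markov's inequality, the second term exceeds $n^{-1/2}$ on a set of measure
at most $n^{-1/2}$. Since $\|w\|_2\le C_A$, H\"older's inequality gives
$\int(|w|p)^{2/3}\le(\|w\|_2\|p\|_1)^{2/3}\le s^{5/3}$, so the third term
exceeds $s$ on a set of measure at most $s$. Hence $|u|\le C/(2n)+\eta$
outside a set of measure at most $\eta:=1/n+n^{-1/2}+s$. In the proof of
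Lemma~\ref{lem:compare}, discard these sets for $f_1,\dots,f_k$. This costs
measure at most $k\eta$, and the bound on $|U|$ grows by at most
$\sqrt k\,\eta$. So the bound on $d_{LP}$ grows by at most $k\eta$, and the
bound on $d_M$ by at most $2\eta$.

Now assume (B$'$) and $C_v\ge1$. We may suppose that $n\ge2$, $C_v\le n$ and
$q\le1$, since otherwise the claimed bounds exceed $1$. Put
$\ell=\min(1,\max(C_A,2/n))$. Any $x\notin E$ lies in a subinterval of $[0,1]$
of length $\ell$. At least half of this interval avoids $E$, so it contains a
point $z\notin E$ with $|w(z)|\le C_A\sqrt{2/\ell}$. Therefore
\[
 |w(x)|\le C_A\sqrt{2/\ell}+C_v\ell
 \le\sqrt2\max(1,C_A)+C_AC_v+2\le4(C_AC_v+1).
\]
It follows that $\int_{[0,1]\setminus E}|w|p\le4q^2$, and Markov's inequality
allows $s=2q$. The resulting bound is at most $7q+(C_v+2)/n$, which implies
\eqref{eq:LJexc}.
\end{proof}

\paragraph{Counterexamples to \eqref{eq:LJexc} in the other cases.}
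Let $J$ be a nonempty union of cells, of measure $\eps$. Choose $E\subset J$
of measure $1/(2n)$, spread equally over these cells. For $H>0$ put
$Af=H(\int f)\one_{J\setminus E}$. Then (C$'$) holds with $C_c=0$, and we may
take $C_A=H\sqrt\eps$. We have $A\one=H$ on a set of measure at least
$\eps/2$, while $|A_ng|\le H-H/(2n\eps)$ for all $g\in\cR_n$. By
Lemma~\ref{lem:tests}(i),
\[
 d_M(A,A_n)\ge\min\Bigl(\frac\eps2,\frac{H}{2n\eps}\Bigr).
\]
The choice $n=m^5$, $\eps=m^{-2}$, $H=m$, $C_v=1$ gives $C_A=1$ and
$d_M\ge n^{-2/5}/2$. So the exponent $2/5$ is optimal under (C$'$). The choice
$\eps=1$, $H=n$, $C_v=1/n$ satisfies (B$'$) with $C_AC_v=1$, and gives
$d_M\ge1/2$. So \eqref{eq:LJexc} needs a lower bound on $C_v$ under (B$'$).

\end{document}
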